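# The Approximation Threshold of Period Assignment in Real-Time Task Graphs under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The period assignment problem asks for integer periods for the tasks of a producer/consumer graph. The period of a producer must divide those of its consumers, output tasks have maximum periods, and utilization is to be minimized. Ryu and Hong gave a 2-approximation. We characterize the best ratio attainable in polynomial time, assuming the Unique Games Conjecture.

Let $\rho^*$ be the integrality gap of the natural linear relaxation. For every fixed $\varepsilon>0$ we give, unconditionally, a deterministic polynomial time $(\rho^*+\varepsilon)$-approximation for arbitrary task graphs with maximum periods written in binary. Under the conjecture, ratio $\rho^*-\varepsilon$ is NP-hard. We also prove that $\rho^*$ is computable to any precision and that $16/15\le\rho^*\le 3/2$.

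## 1 Introduction

Periodic tasks that exchange data are often given harmonic periods, so that producers and consumers stay aligned. This costs processor time. A shared producer must run at a common divisor of its consumers' periods, so slowing down one task can force another to run much faster. A designer would like to know how close to the minimum utilization an efficient method can come.

Gerber, Hong and Saksena [5] posed this problem and treated it by heuristic search. Ryu and Hong [17] gave a polynomial time algorithm with ratio 2, which places all periods in one divisibility chain. If periods may be real numbers, scaled powers of two give ratio $1/\ln 2$, a device known in real-time scheduling [6] and lot sizing [16]. Integer periods do not allow this free scaling. Mohaqeqi et al. [11] studied the complexity of variants in which all periods must form a chain. For integer periods on general task graphs, we know of no published ratio below 2 and no hardness of approximation.

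For constraint satisfaction over a *fixed finite domain*, the integrality gap of a relaxation often equals the Unique Games threshold. This was shown for semidefinite programs by Raghavendra [14], with a generic rounding by Raghavendra and Steurer [15], and for linear programs by Manokaran et al. [10] and Kumar et al. [9]. Generic rounding merges variables with similar fractional values and searches exhaustively over the rest. It does not apply to periods, which range over exponentially many integers and involve arbitrarily many primes.

In this paper we prove a threshold theorem for period assignment in spite of its unbounded domain. Let $\rho^*$ be the gap of the relaxation in Section 2.

* Ratio $\rho^*+\varepsilon$ is attainable in polynomial time for each fixed $\varepsilon>0$ (Theorem 1).
* The number $\rho^*$ is computable and lies in $[16/15,\,3/2]$ (Theorem 2).
* Under the Unique Games Conjecture [8], ratio $\rho^*-\varepsilon$ is NP-hard (Theorem 3).

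A proof of the conjecture was announced in a recent preprint [13]. Given that result, Theorem 3 is ordinary NP-hardness.

The main work lies in the algorithm. We first show that boundedly many primes suffice. A fractional period is then a distribution on a lattice of exponent vectors, but it may still be arbitrarily spread out. We prove that only its mean and the distribution of its magnitude matter. This maps all instances into a single translation-invariant instance, which we round by repeating a finite table.

Several tools are borrowed. We use Moser's flow [12], affine approximation of Lipschitz maps at a suitable scale (compare [2]), patching as for random height functions (compare [3]), and random shifting [7]. Lemma 6 follows [9, 15]. The reduction combines the approach of [9, 10] with a subcube test in the style of Bansal and Khot [1].

Section 2 defines the problem and its relaxation. Section 3 develops the algorithm and Section 4 analyzes it. Section 5 proves hardness, and Section 6 concludes.

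## 2 Problem Formulation

A task graph is a directed acyclic graph in which task $i$ has a rational execution time $e_i\ge0$. Periods are positive integers, and an edge $i\to j$ requires the period of $i$ to divide that of $j$. A *tail* is a task without outgoing edges. We use the following notation.

| notation | description |
|---|---|
| $u_j$ | The integer maximum period, or *cap*, of tail $j$. |
| $P_i$ | The tails reachable from task $i$. A tail reaches itself. |
| $u_i$ | $\min_{j\in P_i}u_j$. |
| $t_i,\ t_j$ | $\ln u_i,\ \ln u_j$. |

Once the tail periods $T_j$ are fixed, it is best to give task $i$ the period $\gcd\{T_j:j\in P_i\}$ [17, Theorem 1]. We therefore describe an instance by its tails and a family of *terms* $i$, each with a weight $e_i$ and a nonempty set $P_i$ of tails. Conversely, every such family comes from a two-layer task graph. The problem reads as follows.

> Find positive integers $T_j\le u_j$ and $G_i$, with $G_i\mid T_j$ for all $j\in P_i$, that minimize $\sum_i e_i/G_i$.

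We call a feasible choice an *assignment* and write OPT for the minimum cost.

A *fractional assignment* gives each tail a probability law $\mu_j$ on $\{1,\dots,u_j\}$ and each term a law $\nu_i$. For each $j\in P_i$, there must be a coupling of $G_i\sim\nu_i$ and $T_j\sim\mu_j$ in which $G_i\mid T_j$ always holds. The cost is $\sum_i e_i\mathbb E[1/G_i]$. Minimizing it is a linear program, whose value we call LP. For one term, the couplings can be combined by making the $T_j$ conditionally independent given $G_i$.

Let $\rho_n$ be the supremum of OPT/LP over instances with nonzero total weight, at most $n$ tails, and caps at most $n$. Put $\rho^*=\sup_n\rho_n$. Rounding each cap down to a power of two gives $\mathrm{OPT}\le2\sum_i e_i/u_i\le 2\,\mathrm{LP}$, so $\rho^*\le2$.

**Lemma 1.** *Consider a fractional assignment with at most $n$ tails and caps at most $n$. There is a random assignment with $\mathbb E[1/G_i]\le\rho_n\mathbb E_{\nu_i}[1/G]$ for every term $i$. Moreover, $\rho_n$ is computable from $n$.*

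*Proof.* Suppose the vector of right-hand sides dominates no convex combination of the vectors $(1/G_i)_i$ of assignments. A separating hyperplane then gives nonnegative weights with $\mathrm{OPT}>\rho_n\mathrm{LP}$, a contradiction.

Conversely, any constant with the stated property bounds OPT/LP, so $\rho_n$ is the least one. To find it, enumerate the caps, take one term for each nonempty set of tails, and test the vertices of the polytope of fractional assignments. This requires finitely many linear programs. ∎

## 3 Period Assignment Algorithm

Fix a rational $\varepsilon\in(0,1/10]$. Constants in $O(\varepsilon)$ are absolute. The letter $C$ denotes a positive constant computable from $\varepsilon$, which may change between occurrences. In the proofs of Lemmas 4 and 5, $C$ does not depend on the auxiliary parameters chosen in that proof.

Vector inequalities, minima and floors are coordinatewise. A scalar added to or compared with a vector applies to every coordinate. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and $\mathbb N$ includes 0.

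### 3.1 Reduction to Finitely Many Primes

Index the coordinates of $\mathbb R^d$ by the first $d\ge2$ primes, with unit vectors $\mathbf 1_p$ and all-ones vector $\mathbf 1$. Define

$$\ell(z)=\sum_p z_p\ln p,\qquad w=\mathbf 1/\ell(\mathbf 1).$$

A vector $x\in\mathbb N^d$ represents the integer $\exp\ell(x)$, and divisibility becomes the order $\le$. For $z\ge0$ we have $\|z\|\le2\ell(z)$.

There are an integer $M$ and a map $Q:\mathbb R^d\to\mathbb Z^d$, depending on $d$ and $\varepsilon$, with these properties.

* **(Q1)** $\|Q(z)-z\|\le M$ and $\ell(z)-\varepsilon\le\ell(Q(z))\le\ell(z)$.
* **(Q2)** $Q(z+x)=Q(z)+x$ for $x\in\mathbb Z^d$.
* **(Q3)** On each segment $\{z+\theta w:|\theta|\le1\}$, the map $Q$ is piecewise constant with a uniformly bounded number of jumps.

Indeed, $\ell(\mathbb Z^d)$ is dense in $\mathbb R$. Cut $[0,1)^d$ into finitely many slabs on which $\ell$ varies by at most $\varepsilon/4$. Give each slab one vector $x$ with $\ell(z)-\ell(x)\in[\varepsilon/4,3\varepsilon/4]$ throughout it, and extend by (Q2).

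The algorithm itself needs only (Q1). With $M$ chosen with room to spare, such a vector can be found from rational approximations to $z$, so exact real arithmetic is unnecessary.

**Lemma 2.** *From $\varepsilon$ one can compute $d$, a constant $\eta\in(0,1)$, and a finite family of polynomial time maps $\psi$ from the positive integers to $\mathbb N^d$ such that:*

* *(a) if $a\mid b$, then $\psi(b)-\psi(a)\ge\max\{0,\ \eta\ln(b/a)-C\}$;*
* *(b) $\ln a-C\le\ell(\psi(a))\le\ln a$;*
* *(c) for uniformly random $\psi$, $\ \mathbb E\exp(-\ell(\psi(a)))\le(1+O(\varepsilon))/a$.*

*Proof.* Let $Q_2,M_2,w_2$ be the objects above for the primes 2 and 3. Let $d$ be the number of primes up to $p_0=6^{2M_2}$. Write $a=a'a''$, where $a''$ collects the prime factors above $p_0$. Let $x(a)$ be the exponent vector of $a'$ plus $Q_2((\ln a'')w_2)$, omitting the latter when $a''=1$.

If $a\mid b$, then $b''=a''$ or $b''/a''>p_0$. Hence (Q1) gives $0\le x(a)\le x(b)$. Also $\ln a-\varepsilon\le\ell(x(a))\le\ln a$.

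Next choose integers $m\ge2M\ell(\mathbf 1)/\ln2$ and $N\ge2m$, and uniform offsets $\theta_p\in\{0,\dots,N-m\}$. For $s\in\mathbb N$ put

$$n_p(s)=\lfloor(s+\theta_p)/N\rfloor,\qquad h_p(s)=\min_{s'\ge s}\bigl(s'-m\,n_p(s')\bigr).$$

Both functions are nonnegative and nondecreasing. The difference $s-m\,n_p(s)-h_p(s)$ lies in $[0,m]$. It vanishes unless $n_p(s+m)>n_p(s)$, which has probability at most $m/(N-m)$.

For $x=x(a)$, let $\lambda(a)=m\sum_p n_p(x_p)\ln p$ and define

$$\psi(a)=(h_p(x_p))_p+Q(\lambda(a)w),$$

omitting the last summand when $\lambda(a)=0$.

If $a\mid b$, then $\lambda(b)-\lambda(a)$ is zero or at least $2M\ell(\mathbf 1)$, so $0\le\psi(a)\le\psi(b)$. Moreover $\lambda(b)-\lambda(a)\ge(m/N)\ln(b/a)-C$. This gives (a) with $\eta=m/(N\ell(\mathbf 1))$.

Finally, $\ln a-\ell(\psi(a))$ lies in $[0,\,2\varepsilon+m\ell(\mathbf 1)]$ and exceeds $2\varepsilon$ with probability at most $dm/(N-m)$. Taking $N$ large gives (b) and (c). ∎

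To *steepen* an assignment, double each $T_j$ until it exceeds $u_j/2$, and then put $x_j=\psi(T_j)$ and $g_i=\psi(G_i)$ for one random $\psi$. The expected cost of each term grows by a factor of at most $1+O(\varepsilon)$, and

$$t_j-C\le\ell(x_j)\le t_j,\qquad x_j-g_i\ge\max\{0,\ \eta(t_j-\ell(g_i))-C\}\quad(j\in P_i).\tag{1}$$

By Lemma 2, restricting the linear program to products of the first $d$ primes raises its value by a factor of at most $1+O(\varepsilon)$. At most $(1+\log_2\max_j u_j)^d$ values remain, so the restricted program has polynomial size.

The algorithm solves this program and steepens the solution. It obtains laws of random vectors $x_j,g_i\in\mathbb N^d$, coupled within each term so that (1) holds. With $L_i=\mathbb E\exp(-\ell(g_i))$, we have

$$\sum_i e_iL_i\le(1+O(\varepsilon))\,\mathrm{LP}.\tag{2}$$

### 3.2 Reduction to a Periodic System

The law of $x_j$ has bounded width in the direction measured by $\ell$. It may be arbitrarily wide along the hyperplane $H=\ker\ell$. We will replace its spread along $H$ by one fixed noise $\xi\in H$, with density

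$$\varphi(z)\propto\exp\bigl(-\sqrt{1+|z|^2}\,/\Lambda\bigr).$$

The next lemma shows that this noise absorbs a bounded displacement whose mean is almost zero.

**Lemma 3.** *Let $0<\delta<1$. Let $\sigma$ and $\Delta\in H$ be functions of a finitely valued random variable $\omega$, and let $\alpha$ be a finitely supported law. Suppose that*

$$|\Delta|\le A,\quad|\mathbb E\Delta|\le\delta/4,\quad\alpha\ge(1-\delta/4)\,\mathrm{law}(\sigma),\quad(A+1)(\exp(A/\Lambda)-1)\le\delta/4.$$

*Let $\omega$, $\xi$ and an event $\mathcal E$ of probability $\delta$ be independent. Then one can define a pair $(\sigma',\xi')$ with law $\alpha\times\varphi$ that equals $(\sigma,\xi+\Delta)$ outside $\mathcal E$ and satisfies $|\xi'-\xi|\le1$ on $\mathcal E$.*

*Proof.* Put $\kappa=\exp(A/\Lambda)-1$. For $|y|\le A$ we have $|\varphi(z-y)-\varphi(z)|\le\kappa\varphi(z)$. The measure prescribed outside $\mathcal E$ is therefore at most

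$$(1-\delta)(1+\kappa)\,\mathrm{law}(\sigma)\times\varphi\ \le\ \alpha\times\varphi.$$

The remaining measure has mass $\delta$. Its marginal density on $H$ is

$$\varphi-(1-\delta)\mathbb E\varphi(\cdot-\Delta)=\delta(\varphi+\operatorname{div}V),\qquad V(z)=\frac{1-\delta}{\delta}\,\mathbb E\Bigl[\Delta\int_0^1\varphi(z-s\Delta)\,ds\Bigr].$$

Here $|\operatorname{div}V|\le\kappa\varphi/\delta\le\varphi/4$ and $|V|\le(|\mathbb E\Delta|+A\kappa)\varphi/\delta\le\varphi/2$.

The densities $\varphi_s=\varphi+s\operatorname{div}V$, $0\le s\le1$, satisfy the continuity equation with the smooth velocity field $-V/\varphi_s$. Its speed is below 1, so its flow carries $\varphi$ to $\varphi_1$ and moves no point by more than 1. On $\mathcal E$, let $\xi'$ be the image of $\xi$ under this flow, and draw $\sigma'$ from the remaining measure conditioned on $\xi'$. ∎

A *periodic system* is a finite set $\Sigma$ of *types*, with a finitely supported law $\mu_s$ on $\mathbb Z^d$ for each $s\in\Sigma$. We use the following terminology.

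* A *site* is a pair $v=(a,s)\in\mathbb Z^d\times\Sigma$, with *position* $a$. Its law $\mu_v$ is $\mu_s$ translated by $a$, and $t(v)$ is the maximum of $\ell$ on the support of $\mu_v$.
* The *cone* is $K=\mathbb N^d\times\Sigma$. Sets of sites are translated by translating positions.
* A *pattern* of radius $R$ is the union of $r\mathbf 1+K$, for an integer $0\le r\le R$, and a set of sites with positions in $[0,R]^d$. There are finitely many patterns, all contained in $K$.
* The *price* $c(S)$ of a set of sites is the infimum of $\mathbb E\exp(-\ell(Y))$ over finitely supported laws of $Y\in\mathbb Z^d$ that can be coupled below $\mu_v$ for every $v\in S$.

Note that $c(b+S)=\exp(-\ell(b))\,c(S)$.

**Lemma 4.** *There are a periodic system and a radius $R$, depending only on $\varepsilon$, with the following property. In polynomial time one can give each tail a site $v_j=(a_j,s_j)$ such that*

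$$a_j\ge0,\qquad\ell(a_j)\ge t_j-C,\qquad t(v_j)\le t_j,$$

*and each term $i$ has a translated pattern $b+S\supseteq\{v_j:j\in P_i\}$ with $c(b+S)\le(1+O(\varepsilon))L_i$. The set $\Sigma$, the radius, and a bound on the supports are computable from $\varepsilon$.*

*Proof.* The auxiliary parameters $\delta,D_1,\Lambda,\Lambda'$ and the integer $m$ will be chosen at the end. Put $\gamma=\ln(1+1/m)$. Let $\pi(z)=z-\ell(z)w$, a projection onto $H$.

*Types.* Let $y_j=\mathbb Ex_j$ and $a_j=\lfloor y_j\rfloor$. Obtain $f_j$ by rounding $y_j-a_j$ down to multiples of $1/m$. Obtain the random variable $\sigma_j$ by rounding $\ell(x_j-a_j)$ down to a multiple of $\gamma$. By (1), $|\sigma_j|\le C$, so $\sigma_j$ takes at most $Cm$ values.

Choose a law $\alpha_j\ge(1-\delta/4)\,\mathrm{law}(\sigma_j)$ on the same values, with probabilities that are multiples of $1/\lceil4Cm/\delta\rceil$. The type of $j$ is $(f_j,\alpha_j)$. Let $\Sigma$ be the finite set of all pairs of this form.

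Let $\bar\xi$ be the nearest point to $\xi$ in the ball of radius $\Lambda'$ about the origin of $H$. Let $\theta$ be uniform on $[-\varepsilon,0]$. Define $\mu_{(f,\alpha)}$ as the law of

$$Q\bigl(\pi(f)+(\sigma+\theta)w+\bar\xi\,\bigr),$$

with $\sigma\sim\alpha$, $\theta$ and $\xi$ independent. The three inequalities on $v_j$ follow from (1) and (Q1). A sample $X$ at any site with position $a$ satisfies

$$X\ge a+Q(\bar\xi)-C_1\tag{3}$$

for an integer $C_1\le C$. Since $\ell(Q(\bar\xi))\ge-\varepsilon$, we get $c(K)\le C$.

Fix a term $i$. Put $D=t_i-\ell(g_i)\ge0$ and $B=\mathbb E\exp D=u_iL_i$. Taking expectations in (1) gives

$$y_j\ge\mathbb Eg_i+\max\{0,\ \eta(t_j-t_i+\mathbb ED)-C\}\qquad(j\in P_i).\tag{4}$$

*Terms with large $B$.* By (4), all sites of the term lie in $b+K$, where $b=\lfloor\mathbb Eg_i+\eta\,\mathbb ED-C\rfloor$. Since $\ell(\mathbf 1)\ge1$, Jensen's inequality gives

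$$c(b+K)\le Cu_i^{-1}\exp\bigl((1-\eta)\mathbb ED\bigr)\le CB^{-\eta}L_i.$$

This proves the claim when $B$ exceeds a suitable constant. From now on assume $B\le C$, so that $\mathbb ED\le C$.

*The pattern for the remaining terms.* Put $b=\lfloor\mathbb Eg_i\rfloor$. By Jensen's inequality, $\exp(-\ell(b))\le CL_i$. Take $\theta$ and $\xi$ independent of the term's vectors, and define

$$z_0=\pi(\mathbb Eg_i)+(\ell(g_i)+\theta)w+\bar\xi=\mathbb Eg_i+(\mathbb ED-D+\theta)w+\bar\xi.$$

Then $Q(z_0)\le b+Q(\bar\xi)+C$. By (3), there is a fixed integer $r\le C$ such that every sample at a site of $b+r\mathbf 1+K$, made with the same $\xi$, is at least $Q(z_0)$.

Call $j\in P_i$ *near* if $v_j$ lies outside this cone. For near $j$, (4) gives $t_j-t_i\le C$, and hence $0\le x_j-g_i\le C(1+D)$. Therefore $0\le a_j-b\le R$ for a fixed integer $R$ with $r\le R\le C$. Let $b+S$ consist of the cone and the near sites.

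For near $j$ define

$$\Delta_j=\pi\bigl(x_j-g_i-a_j-f_j+\mathbb Eg_i\bigr)\ \text{ if }D\le D_1,\qquad\Delta_j=0\ \text{ otherwise}.$$

Then $|\Delta_j|\le A$ for a fixed integer $A\le C(1+D_1)$. Without the truncation, the mean would be $\pi(y_j-a_j-f_j)$. Since $\mathbb E\exp D\le C$, it follows that

$$|\mathbb E\Delta_j|\le C/m+C(1+D_1)\exp(-D_1).\tag{5}$$

*A common lower law.* Let $\mathcal E$ be an independent event of probability $\delta$, and put $C_2=C_1+2M+1$. Define $Y$ by the first applicable rule.

1. If $\mathcal E$ occurs or $D>D_1$, put $Y=b+Q(\bar\xi)-C_2$.
2. If $|\xi|>\Lambda'-A$, or $Q$ is not constant on the segment from $z_0-\gamma w$ to $z_0$, put $Y=b+Q(\bar\xi)-C_2-A$.
3. Otherwise put $Y=Q(z_0)$.

These rules do not refer to any particular tail, so no union bound over $P_i$ will be needed. By (3) and the choice of $r$, the law of $Y$ can be coupled below every site of the cone.

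For near $j$, apply Lemma 3 to $\omega=(g_i,x_j)$, $\sigma_j$, $\Delta_j$ and $\alpha_j$, independently of $\theta$. By (Q2),

$$X=Q\bigl(a_j+\pi(f_j)+(\sigma'+\theta)w+\bar\xi'\,\bigr)$$

has law $\mu_{v_j}$. Under rule 1 we have $|\bar\xi'-\bar\xi|\le1$, and under rule 2 we have $|\bar\xi'-\bar\xi|\le A$. In both cases (3) gives $X\ge Y$.

Under rule 3, $\bar\xi=\xi$ and $\bar\xi'=\xi+\Delta_j$. Comparing $\pi$ and $\ell$ shows that the argument of $Q$ equals $z_0+(x_j-g_i)-\gamma'w$ for some $\gamma'\in[0,\gamma]$. Hence $X=Y+x_j-g_i\ge Y$.

*Cost.* The contributions of rules 1, 2 and 3 to $\mathbb E\exp(-\ell(Y))/L_i$ are at most

$$C\bigl(\delta+\exp(-D_1)\bigr),\qquad C\exp(CA)\bigl(\Pr[|\xi|>\Lambda'-A]+1/m\bigr),\qquad\exp(2\varepsilon).$$

The second bound uses (Q3) and the uniform variable $\theta$.

Choose $\delta$ small and then $D_1$ large, so that the first contribution is at most $\varepsilon$ and the last summand in (5) is at most $\delta/8$. This fixes $A$. Choose $\Lambda$ as Lemma 3 requires. Finally choose $m$ and $\Lambda'$ so that the second contribution is at most $\varepsilon$ and (5) is at most $\delta/4$. ∎

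### 3.3 Rounding the Periodic System

Lemma 1 rounds any finite part of the periodic system. Roundings of different parts may disagree by large exponent vectors, and the cost of joining them is exponential in the disagreement. We avoid this cost by finding a region on which one rounding is almost affine, and repeating that region.

**Lemma 5.** *For the system of Lemma 4, one can compute numbers $n,t_0$ and a finite list of polynomial time maps from sites to $\mathbb Z^d$. Some random member $F$ of the list satisfies:*

* *(a) $\ell(F(v))\le t(v)$ for all $v$, and $F(a,s)\ge0$ whenever $a\ge0$ and $\ell(a)\ge t_0$;*
* *(b) for every pattern $S$ and every $b\in\mathbb Z^d$,*

$$\mathbb E\exp\Bigl(-\ell\bigl(\min_{v\in b+S}F(v)\bigr)\Bigr)\le(1+O(\varepsilon))\,\rho_n\,c(b+S).$$

*Proof.* The system is now fixed, so $C$ may depend on it. In particular, $|t(a,s)-\ell(a)|\le C$, and $1/C\le c(S)\le C$ for all patterns. We choose $\beta$ small, then an integer $q$ large, and then integers $k_0,N_0$ large. Put $N_1=N_0q^{k_0}$.

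*Step 1: a finite rounding.* Take as tails the sites with positions in $[0,N_1+R]^d$. For each pattern $S$ and integer point $b\in[0,N_1]^d$, take a term consisting of the tails in $b+S$. Give it a law attaining its price within a factor $1+\varepsilon$.

Samples at sites of $K$ are at least $-C$. Taking maxima, we may assume the same of the term laws. Adding a constant vector to all samples thus gives a fractional assignment on integers, with caps $\exp t(v)$ scaled accordingly. Let $n$ bound the caps and the number of tails.

Apply Lemma 1, steepen, and subtract the constant vector. We obtain jointly distributed vectors $x(v)$ and $g(S,b)$. By (1), for tails $v=(a,s)\in b+S$,

$$t(v)-C\le\ell(x(v))\le t(v),\qquad x(v)-g(S,b)\ge\max\{0,\ \eta\,\ell(a-b)-C\}.\tag{6}$$

The quantity $D(S,b)=\ell(b)-\ell(g(S,b))$ satisfies

$$D(S,b)\ge-C,\qquad\mathbb E\exp D(S,b)\le(1+O(\varepsilon))\rho_n c(S)\le C.\tag{7}$$

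Since nonnegative vectors satisfy $\|z\|\le2\ell(z)$, we also have

$$\|x(v)-g(S,b)\|\le C\bigl(1+\|a-b\|+|D(S,b)|\bigr).\tag{8}$$

*Step 2: an almost affine region.* Fix a type $s_0$ and put $f(b)=x(b,s_0)$. By (7) and (8) with $S=K$, the increments $f(b+\mathbf 1_p)-f(b)$ have second moments at most $C$.

Partition $\{0,\dots,N_1-1\}^d$ into nested grids of cubes with sides $N_0q^k$, $0\le k\le k_0$. For a cube $\Gamma$, let $J(\Gamma)$ be the average over $b\in\Gamma$ of the matrix with these increments as columns. Given $f$, the matrices of the cubes containing a uniformly random point form a martingale, from the largest cube to the smallest.

Martingale differences are orthogonal. Hence there is a side $N\ge qN_0$ such that

$$\mathbb E\|J(\Gamma')-J(\Gamma)\|^2\le C/k_0,$$

where $\Gamma$ is a uniform cube of side $N$, chosen independently of the rounding, and $\Gamma'$ is a uniform one of its $q^d$ subcubes.

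Write $\Gamma=b_0+\{0,\dots,N-1\}^d$ and $J_0=J(\Gamma)$. Call the outcome *good* if:

* every subcube has $\|J(\Gamma')-J_0\|\le1/q$;
* $D(S,b)\le N/q$ for all patterns $S$ and all $b\in b_0+[0,N]^d$.

The probability of a bad outcome is at most $Cq^{d+2}/k_0+CN^d\exp(-N/q)$. This is at most $\beta$ for large $k_0$ and $N_0$.

Consider a good outcome. By (8), all vectors $x$ and $g$ with positions in one closed subcube are within $CN/q$ of each other. Column $p$ of $(N/q)J(\Gamma')$ is the difference between the averages of $f$ on two opposite faces of $\Gamma'$. In particular $\|J_0\|\le C$. These differences telescope along a row of subcubes. Moving along one axis at a time, we find that for $a\in[0,N]^d$, both $x(b_0+a,s)$ and $g(S,b_0+a)$ are within $CN/q$ of $f(b_0)+J_0a$.

Taking $a=N\mathbf 1_p$ and using (6) gives

$$|\ell(J_0\mathbf 1_p)-\ln p|\le C/q,\qquad J_0\mathbf 1_p\ge\eta\ln p-C/q.$$

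Correct the affine map by setting $Ja=J_0a+\ell(a-J_0a)w$ and $r=f(b_0)+\ell(b_0-f(b_0))w$. For large $q$,

$$\ell(Ja)=\ell(a),\qquad\ell(r)=\ell(b_0),\qquad Ja\ge\tfrac\eta2\,\ell(a)\ \text{ for }a\ge0.\tag{9}$$

For $a\in\{0,\dots,N-1\}^d$, the errors

$$Z(a,s)=x(b_0+a,s)-r-Ja,\qquad Z_S(a)=g(S,b_0+a)-r-Ja$$

have norm at most $CN/q$. Extend them to $\mathbb Z^d$ with period $N$ in every coordinate.

*Step 3: the map.* Call the hyperplanes $a_p\in N\mathbb Z$ *walls*, and the sets $Nk+\{0,\dots,N-1\}^d$ *cells*. Let $\chi(a)$ be 0 within distance $\beta N$ of a wall, 1 at distance at least $2\beta N$ from all walls, and linear in that distance in between. Put

$$z(a,s)=Ja+\chi(a)Z(a,s).$$

Write $a=Nk+a'$ with $a'\in\{0,\dots,N-1\}^d$, and define

$$F(a,s)=\begin{cases}x(b_0+a',s)+Q(NJk-r)&\text{if }\chi(a)=1,\\ Q\bigl(z(a,s)-Cw\bigr)&\text{otherwise.}\end{cases}$$

In both cases $\|F(v)-z(v)\|\le C$. By (6) and (9), $\ell(F(v))\le t(v)$, provided the constant in the second case is large enough. For a bad outcome, put $F(a,s)=a-C$ with a large integer $C$.

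Finally, replace $F(a,s)$ by $F(a+h,s)-h$, for an independent uniform $h\in\{0,\dots,N-1\}^d$. The resulting map stays within a computable distance of $Ja$, or of $a$, so (9) gives (a).

There are finitely many finite roundings, cubes and shifts. We list the maps given by all of them, so the algorithm need not know their probabilities.

*Step 4: cost.* Because of the shift, it suffices to analyze the unshifted map at a point $b=Nk+b'$ with $b'$ uniform, measuring cost in units of $\exp(-\ell(b))$. Bad outcomes contribute at most $C\beta$.

For a good outcome put $D=D(S,b_0+b')$ and $\hat z=Jb+\chi(b)Z_S(b)$. Then $\ell(\hat z)=\ell(b)-\chi(b)D$. Let $v=(a,s)\in b+S$, so that $a\ge b$. There are three cases.

(i) Suppose $\|a-b\|>\beta N$. Then $z(v)-\hat z\ge\eta\beta N/4-CN/q$ by (9). For large $q$ and $N_0$, this implies $F(v)\ge\hat z+M$.

(ii) Suppose $\|a-b\|\le\beta N$ and $a,b$ lie in different cells. Then $\chi(a)=\chi(b)=0$, and $z(v)-\hat z=J(a-b)\ge0$.

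(iii) Suppose $a,b$ lie in the same cell. Then

$$z(v)-\hat z=\chi(a)\bigl(x(b_0+a',s)-g(S,b_0+b')\bigr)+(1-\chi(a))J(a-b)+(\chi(a)-\chi(b))Z_S(b).$$

By (6) and (9), this is at least $\frac\eta2\ell(a-b)-C-C\|a-b\|/(\beta q)$, which is at least $-C$ for large $q$.

Thus $\min_{b+S}F\ge\hat z-C$ in all cases, and the cost is at most $C(1+\exp D)$. The point $b$ is within $3\beta N$ of a wall with probability at most $C\beta$. This event is independent of the rounding, so by (7) it contributes at most $C\beta$.

If $b$ is farther from the walls, then every site of $b+S$ outside case (i) lies in the cell of $b$ and has $\chi=1$. By (6) and (i),

$$\min_{b+S}F\ge g(S,b_0+b')+Q(NJk-r).$$

The cost is then at most $\exp(\varepsilon+D)$. By (7), the total expectation is at most $(1+O(\varepsilon))\rho_nc(S)+C\beta$. Since $c(S)\ge1/C$, a small $\beta$ proves (b). ∎

### 3.4 Tasks with Short Periods

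The map $F$ can produce negative exponents for tails with small caps. We treat these tails separately and then merge the two assignments.

**Lemma 6.** *For each fixed integer $W$ there is a computable $n$ with the following property. Given a fractional assignment with caps at most $W$, one can find in polynomial time an assignment costing at most $(1+\varepsilon)\rho_n$ times as much.*

*Proof.* Put $\delta=\varepsilon/W^3$. Group the tails by their cap and the numbers $\lfloor\mu_j(a)/\delta\rfloor$, $1\le a\le W$. Merge each group into one tail, whose law $\mu'$ is that of any member.

From each atom of $\nu_i$, move mass $\delta W$ to the value 1, or the whole atom if it is smaller. Call the result $\nu_i'$. This adds at most $\delta W^2=\varepsilon/W\le\varepsilon\,\mathbb E[1/G_i]$ to $\mathbb E[1/G_i]$.

Let $\mathcal A\subseteq\{2,\dots,W\}$ be closed under taking multiples up to $W$. For $j\in P_i$,

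$$\nu_i'(\mathcal A)\le\max\{0,\nu_i(\mathcal A)-\delta W\}\le\max\{0,\mu_j(\mathcal A)-\delta W\}\le\mu'(\mathcal A).$$

By the max-flow min-cut theorem, the required couplings exist. The merged instance has boundedly many tails and bounded caps, so exhaustive search finds the claimed assignment. ∎

**Lemma 7.** *There are integers $k,C_3$, computable from $\varepsilon$, such that the following holds for every $\tau\ge1$. Let $T$ assign periods to the tails with $t_j\le k^2\tau$, and let $T'$ assign periods to all tails. Let $G_i,G_i'$ be the corresponding greatest common divisors, with $G_i$ taken over the tails on which $T$ is defined. For each $\psi$ one can construct in polynomial time an assignment $T''$ such that, on average over $\psi$,*

$$\mathbb E\frac1{G_i''}\le\begin{cases}(1+O(\varepsilon))/G_i&t_i\le\tau,\\ C_3(1/G_i+1/G_i')&\tau<t_i\le k^2\tau,\\(1+O(\varepsilon))/G_i'&t_i>k^2\tau.\end{cases}$$

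*Proof.* Steepen the assignments to $(x,g)$ and $(x',g')$. Let $\chi(t)$ be 0 for $t\le k\tau$, 1 for $t\ge k^2\tau$, and linear in $\ln t$ in between. Write $\chi_j=\chi(t_j)$ and $z_j=(1-\chi_j)x_j+\chi_jx_j'$. Give tail $j$ the vector $x_j''=z_j$ if $\chi_j\in\{0,1\}$, and $x_j''=Q(z_j)$ otherwise. All caps are respected.

By Lemma 2(a), $x_j''\ge\eta t_j-C$. For large $k$, it follows that $x_j''\ge2\tau$ whenever $t_j>k\tau$. In particular all the vectors are nonnegative.

If $t_i\le\tau$, then $g_i\le2\tau$, so $g_i\le x_j''$ for every $j\in P_i$. If $t_i>k^2\tau$, then $x_j''=x_j'$ throughout $P_i$. This proves the first and third bounds.

For the other terms put $\chi_i=\chi(t_i)$ and $\hat g=(1-\chi_i)g_i+\chi_ig_i'$. For $j\in P_i$,

$$z_j-\hat g=(1-\chi_j)(x_j-g_i)+\chi_j(x_j'-g_i')+(\chi_j-\chi_i)(g_i'-g_i).$$

By (1), the first two summands total at least $\eta(t_j-t_i)-C$. The last has norm at most

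$$2t_i\ln(t_j/t_i)/\ln k\le2(t_j-t_i)/\ln k.$$

If $\ln k\ge2/\eta$, we get $x_j''\ge\hat g-C$. Hence $1/G_i''\le C\exp(-\ell(g_i))+C\exp(-\ell(g_i'))$, and Lemma 2(b) gives the second bound. ∎

### 3.5 The Complete Algorithm

By Lemmas 4 and 5, there is a constant $\tau_0\ge1$ such that $t_j>\tau_0$ implies $\ell(a_j)\ge t_0$. We take $\tau_0$ to be the logarithm of an integer. For a threshold $\tau$, call a term *low*, *middle* or *high* according to the three cases of Lemma 7.

**Period Assignment Algorithm**

1. Solve the restricted linear program and steepen its solution.
2. Compute the site $v_j$ of each tail.
3. Among the values $\tau=\tau_0k^{2h}$, $0\le h<\lceil C_3/\varepsilon\rceil$, choose one that minimizes $\sum_{i\text{ middle}}e_iL_i$.
4. Keep the tails with $t_j\le k^2\tau$ and the low and middle terms. Multiply the middle weights by $C_3$. Apply Lemma 6 to the restriction of the solution of Step 1, obtaining $T$.
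5. For each $F$ in the list of Lemma 5, set $T_j'=\exp\ell(F(v_j))$ if $t_j>\tau_0$, and $T_j'=1$ otherwise. Discard $F$ if $T'$ is infeasible. Otherwise merge $T$ and $T'$ by Lemma 7, once for each $\psi$.
6. Complete each candidate by GCD assignment, and return the cheapest.

## 4 Algorithm Analysis

We first bound the performance ratio in terms of $\rho^*$, and then estimate this constant.

**Theorem 1.** *For every rational $\varepsilon>0$ there are a computable integer $n(\varepsilon)$ and a deterministic algorithm that returns a feasible period assignment with utilization*

$$U_{alg}\le(1+\varepsilon)\,\rho_{n(\varepsilon)}\,\mathrm{LP}\le(1+\varepsilon)\,\rho^*\,\mathrm{OPT}.$$

*For fixed $\varepsilon$, its running time is polynomial in the binary length of the input.*

*Proof.* Step 1 solves a linear program of polynomial size. The lists of thresholds, maps $F$ and maps $\psi$ depend only on $\varepsilon$, as does the bound on the caps in Step 4. Hence the running time is polynomial.

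Let $n$ be the larger of the integers from Lemmas 5 and 6. In the following estimates, $\rho$ stands for $(1+O(\varepsilon))\rho_n$.

The middle ranges considered in Step 3 are disjoint, so

$$C_3\sum_{i\text{ middle}}e_iL_i\le\varepsilon\sum_ie_iL_i.$$

Step 4 guarantees

$$\sum_{i\text{ low}}\frac{e_i}{G_i}+C_3\sum_{i\text{ middle}}\frac{e_i}{G_i}\le\rho\Bigl(\sum_{i\text{ low}}e_iL_i+C_3\sum_{i\text{ middle}}e_iL_i\Bigr).$$

For the random $F$ of Lemma 5, the assignment $T'$ is always feasible. Lemmas 4 and 5 give $\mathbb E[1/G_i']\le\rho L_i$ for all middle and high terms.

By Lemma 7, the merged assignment has expected cost at most $(1+O(\varepsilon))\rho_n\sum_ie_iL_i$. The cheapest candidate costs no more. Now apply (2) and rescale $\varepsilon$. ∎

**Theorem 2.** *The number $\rho^*$ is computable to any prescribed precision, and $16/15\le\rho^*\le3/2$.*

*Proof.* Theorem 1 gives $\rho_{n(\varepsilon)}\le\rho^*\le(1+\varepsilon)\rho_{n(\varepsilon)}$. Computability follows from Lemma 1.

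*Upper bound.* For a prime $p$ put $k(p)=\lfloor\log_2p\rfloor$, so that $2^{k(p)}\le p\le3^{k(p)}$. Extend $k$ by $k(ab)=k(a)+k(b)$, and put $\beta(a)=\log_{3/2}(a/2^{k(a)})$. Both $\beta$ and $k-\beta$ are nonnegative and additive over products. Thus the map

$$a\mapsto2^{\lceil k(a)-\beta(a)\rceil}\,3^{\lfloor\beta(a)\rfloor}$$

preserves divisibility, and its value lies in $(2a/3,a]$. It yields a fractional assignment on numbers $2^A3^B$ of cost at most $\frac32\mathrm{LP}$.

Draw one uniform $\theta\in(0,1)$. Replace every law by $2^a3^b$, where $a$ is the lower $\theta$-quantile of $A$ and $b$ is the lower $(1-\theta)$-quantile of $B$. Quantiles respect stochastic order, so the divisibility constraints hold. Since $\Pr[A<a]+\Pr[B<b]<1$, some point of the support is a multiple of $2^a3^b$, so the caps hold.

The new exponents have the old marginal laws and are oppositely ordered. By the rearrangement inequality, the expectation of $2^{-A}3^{-B}$ does not increase. Hence $\mathrm{OPT}\le\frac32\mathrm{LP}$.

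*Lower bound.* For each $p\in\{2,3,5,7\}$ create an *anchor* tail with cap $p$. For each pair $p<p'$ create a tail with cap $p'$. Each prime $p$ has two terms:

* one of weight $p/(p-1)$, containing its anchor and its three pair tails;
* one of weight $p^2(p-2)/(p-1)$, containing only its anchor.

The two weights sum to $p(p-1)$. If the first term has gcd $p$, the two terms cost $p-1$. If the anchor has period $p$ but that gcd is 1, they cost $p$. If the anchor has a smaller period, they cost at least $p$. A pair tail cannot be divisible by both of its primes, so at most one prime achieves cost $p-1$. Thus $\mathrm{OPT}\ge17-1=16$.

Fractionally, set each anchor to its prime, and make each pair tail uniform on its two primes. The first term of $p$ can then be uniform on $\{1,p\}$. Hence $\mathrm{LP}\le\sum_p(p-\frac12)=15$. ∎

## 5 Optimality of the Performance Ratio

A *unique game* is a distribution on edges $(v,v',\pi)$ of a bipartite graph, where $\pi$ is a permutation of $[k]$. A labeling $\lambda$ satisfies the edge if $\lambda(v')=\pi(\lambda(v))$. The value of the game is the largest probability of satisfying an edge. The Unique Games Conjecture [8] states that for every $\zeta>0$ there is a $k$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

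For a function $f$ on a product probability space, $\mathrm{Inf}_c(f)$ is the expected variance of $f$ in coordinate $c$ given the other coordinates. Let $N_\kappa f$ be the average of $f$ after each coordinate is resampled with probability $\kappa$. For $[0,1]$-valued $f$, the Efron–Stein decomposition gives $\sum_c\mathrm{Inf}_c(N_\kappa f)\le1/\kappa$.

We use the following consequence of Mossel's Gaussian bound.

**Fact** ([4, Theorem 1.14 and Proposition 1.15]). *Let $(X,Y)$ be a finitely valued pair with maximal correlation less than 1, and let $\delta>0$. There are $\gamma,\tau>0$ with the following property for every $k$. Let $(\mathbf X,\mathbf Y)$ consist of $k$ independent copies of the pair. If $f(\mathbf X)$ and $h(\mathbf Y)$ take values in $[0,1]$, have means at least $\delta$, and all influences of $f$ are at most $\tau$, then $\mathbb E[f(\mathbf X)h(\mathbf Y)]\ge2\gamma$.*

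**Lemma 8.** *Let $(G,X)$ be a finitely valued pair of positive integers with $G\mid X$, and let $\Omega$ be the support of $X$. Obtain $Y$ from $G$ by replacing it with 1, independently with probability $\delta\in(0,1)$. There are $\gamma,\tau>0$ such that the following holds for all sufficiently small $\kappa>0$, uniformly in $k$.*

*Let $f:\Omega^k\to[0,1]$ have mean at least $\delta$, and suppose all influences of $N_\kappa f$ are at most $\tau$. Then, with probability at least $1-\delta$ over $\mathbf Y$, some $x\in\Omega^k$ has $f(x)\ge\gamma$ and $Y_c\mid x_c$ for all $c$.*

*Proof.* Let $\mathbf Z$ be $\mathbf X$ with each coordinate erased with probability $\delta$. The vector $\mathbf Y$ can be generated from $\mathbf Z$ alone. So for any $g$ with Efron–Stein components $g_S$,

$$\|\mathbb E[g\mid\mathbf Y]\|_2^2\le\|\mathbb E[g\mid\mathbf Z]\|_2^2=\sum_S(1-\delta)^{|S|}\|g_S\|_2^2.$$

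The case $k=1$ bounds the maximal correlation by $\sqrt{1-\delta}$. Take $\gamma,\tau$ from the Fact. For $g=f-N_\kappa f$, the same inequality gives

$$\|\mathbb E[g\mid\mathbf Y]\|_2\le\max_m\ m\kappa(1-\delta)^{m/2}\le2\kappa/\delta,$$

which is at most $\gamma/2$ for small $\kappa$.

Let $h$ indicate the vectors $\mathbf Y$ for which no suitable $x$ exists. Then $\mathbb E[fh]\le\gamma$, so $\mathbb E[(N_\kappa f)h]<2\gamma$. The Fact forces $\mathbb Eh<\delta$. ∎

**Theorem 3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to approximate period assignment within $\rho^*-\varepsilon$. This holds even for two-layer task graphs whose caps are bounded by a constant depending on $\varepsilon$.*

*Proof.* Fix an instance $I$ with $\mathrm{OPT}(I)/\mathrm{LP}(I)>\rho^*-\varepsilon$ and $\sum_ie_i=1$, together with a rational optimal fractional assignment. Let $n$ bound its caps and its number of tails, and let $\Omega_j$ be the support of $\mu_j$.

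Choose a small rational $\delta<1/(2n)$. Let $Y_i$ be $G_i$ replaced by 1 with probability $\delta$. Take $\gamma,\tau,\kappa$ for which Lemma 8 holds for all pairs $(G_i,T_j)$ with $j\in P_i$. Choose $q$ with $(1-\gamma)^q\le\delta$.

*Construction.* Given a unique game, create a tail $(j,v',x)$ with cap $u_j$ for every tail $j$ of $I$, right vertex $v'$, and $x\in\Omega_j^k$. Create one term for each outcome of the following experiment, with weight equal to its probability.

1. Draw a left vertex $v$, and then $q$ independent edges $(v,v_s,\pi_s)$ conditioned on $v$.
2. Draw a term $i$ of $I$ with probability $e_i$, and a vector $y$ of $k$ independent copies of $Y_i$.
3. Include all tails $(j,v_s,x)$ with $j\in P_i$, $s\le q$, and $y_c\mid x_{\pi_s(c)}$ for every $c$.

For constant $q$ and $k$, the instance has polynomial size.

*Completeness.* Suppose $\lambda$ satisfies an edge with probability at least $1-\zeta$. Give $(j,v',x)$ the period $x_{\lambda(v')}$. When all $q$ edges are satisfied, $y_{\lambda(v)}$ divides every period in the term. The cost is therefore at most $\mathrm{LP}(I)+\delta+q\zeta$.

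*Soundness.* Suppose the game has value at most $\zeta$, and consider any assignment. Let $f_{j,a,v'}(x)$ indicate that $(j,v',x)$ has period $a$. For a left vertex $v$, define

$$f_{j,a,v}(x)=\mathbb E_{(v',\pi)\mid v}\ f_{j,a,v'}(x\circ\pi^{-1}).$$

Call $v$ *marked* if $\mathrm{Inf}_c(N_\kappa f_{j,a,v})>\tau$ for some $j,a,c$, and label it with such a $c$. By convexity, an edge at $v$ has $\mathrm{Inf}_{\pi(c)}(N_\kappa f_{j,a,v'})\ge\tau/2$ with probability at least $\tau/2$.

Each $v'$ has at most $2n^2/(\kappa\tau)$ coordinates with that much influence for some $j,a$. Label it with a random one of them, if there is any. The expected value of this labeling is at least $\Pr[v\text{ marked}]\cdot\kappa\tau^2/(4n^2)$. For small $\zeta$, a vertex is therefore marked with probability at most $\delta$.

Fix an unmarked $v$. For each $j$ choose $a_j\le u_j$ with $\mathbb Ef_{j,a_j,v}\ge1/n$. Fix $i$ and $j\in P_i$. By Lemma 8, with probability at least $1-\delta$ there is an $x$ with $f_{j,a_j,v}(x)\ge\gamma$ and $y_c\mid x_c$ for all $c$. Given this, the $q$ edges put a tail of period $a_j$ into the term with probability at least $1-\delta$.

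Thus, with probability at least $1-2n\delta$, the gcd of the term divides $\gcd\{a_j:j\in P_i\}$. The numbers $a_j$ form an assignment for $I$, so the total cost is at least $(1-\delta)(1-2n\delta)\,\mathrm{OPT}(I)$.

Taking $\delta$ and then $\zeta$ small makes the ratio of the two bounds exceed $\rho^*-\varepsilon$. ∎

The tails in this construction have execution time zero. Since the caps are bounded, they can instead be given small positive execution times without affecting the conclusion.

## 6 Conclusion

We have shown that the natural linear relaxation of period assignment can be rounded in polynomial time to within any fixed $\varepsilon>0$ of its integrality gap $\rho^*$, on arbitrary task graphs with arbitrary maximum periods. Under the Unique Games Conjecture, no polynomial time algorithm achieves a constant ratio below $\rho^*$ unless P = NP. In particular, under those assumptions the problem has no approximation scheme.

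Two questions remain. Although $\rho^*$ is computable, we have located it only between $16/15$ and $3/2$. Also, the running time depends very badly on $\varepsilon$, and a practical method with a comparable guarantee would be useful in system design.
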